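# Double Machine Learning with Collinear Mismeasured Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a treatment coefficient when $p$ controls are observed through $K$ repeated measurements and their latent covariance matrix may be singular or nearly so. The coefficient remains identified, but collinearity, which costs nothing when the controls are measured exactly, now limits the attainable accuracy. If the nuisance coefficients are bounded in Euclidean norm and $s$-sparse, with $s\le p^{1/2-\epsilon}$, and the latent eigenvalues are at least $\kappa\ge0$, the minimax rate is
$$
\frac1{\sqrt n}+\frac{s\log p}{n}+\min\Big\{\frac{s\log p}{nK\kappa},\ \sqrt{\frac{s\log p}{nK}}\Big\}.
$$
Without an eigenvalue condition, root-$n$ estimation therefore requires of the order of $s\log p$ measurements per unit. For fixed $K$, the eigenvalue-free rate remains optimal up to $s=p^{1-\epsilon}$, and under unequal sparsity the product of the two first-stage rates cannot be improved. In linear models without sparsity, with $p$ at most a small fraction of $n$, of the order of $\sqrt p$ measurements are necessary and sufficient. The estimator of Kim and Song, computed from norm-constrained first stages, attains the sparse rates, and a widened confidence interval is uniformly valid over all designs and adapts to $\kappa$.

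## 1 Introduction

Long lists of controls are usually redundant. Surveys ask closely related questions, shares nearly add up to one, and text features overlap. Because the coefficients of the controls are nuisance parameters, this redundancy is ordinarily of little concern. Double machine learning (DML) needs only good predictions (Chernozhukov et al., 2018), and best-subset regression predicts well however collinear the regressors are (Raskutti et al., 2011). Measurement error changes the situation, because two controls can each be measured reliably while their observed difference is almost pure noise. This paper determines how much such collinearity costs and how many repeated measurements remove the cost.

The question arises from the analysis of Kim and Song (2026). They show that two measurements identify the treatment coefficient $\theta_0$ whatever the rank of the latent covariance matrix $\Sigma$, and they propose an estimator, CORE-DML, that never inverts $\Sigma$. Their inference theory nevertheless bounds the smallest eigenvalue of $\Sigma$ away from zero. In their labor market application the smallest sample eigenvalue is $8\times10^{-4}$, about an eighth of $n^{-1/2}$. It is therefore natural to ask whether the eigenvalue condition can be dropped.

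It cannot, for the following reason. Suppose that a sparse contrast of the latent controls has variance $v$ and enters the outcome and treatment equations with unit coefficients. Omitting it causes a bias of order $v$. The average of $K$ measurements of the contrast has a correlation of order $v/\sqrt{v+1/K}$ with the outcome and the treatment, so a search over $s$-sparse contrasts misses it when
$$
\frac{v}{\sqrt{v+1/K}}\lesssim\sqrt{\frac{s\log p}{n}}. \tag{1}
$$
With exact controls, (1) limits the hidden bias to $s\log p/n$. With measurement error it permits $\sqrt{s\log p/(nK)}$, which for fixed $K$ exceeds $n^{-1/2}$ even when $s$ is bounded.

We obtain three sets of results. First, we give an expansion of CORE-DML that holds for every $\Sigma$ and every $K$, and we use it to construct an interval that is uniformly valid without an eigenvalue condition. Second, we prove matching lower bounds. They hold in Gaussian designs in which every control has reliability at least $1/3$ and the error distribution is known. They also show that two improvements available with exact controls disappear: one cannot rely on the sparser of the two equations, and the rate does not level off at $s=\sqrt p$. The latter conclusion uses a chain of weak factors in which $\theta_0$ depends on a middle link that the data cannot detect. Third, we treat dense coefficients, for which a ridge-stabilized corrected least-squares estimator is root-$n$ consistent with the smallest possible order of $K$.

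**Related literature.** Sparse regression with mismeasured regressors is studied by Loh and Wainwright (2012), Rosenbaum and Tsybakov (2013), Datta and Zou (2017) and Belloni, Rosenbaum and Tsybakov (2017). Their coefficient bounds use restricted-eigenvalue or sensitivity conditions. Rosenbaum and Tsybakov also give a prediction bound that needs no such condition, and our convex first stage is a variant of their selector. The inference results of Belloni, Chernozhukov and Kaul (2017), Li et al. (2021) and Cui et al. (2024) assume well-conditioned designs. Agarwal and Singh (2021), Deaner (2021) and Meza and Singh (2025) exploit low-rank structure. Hirshberg (2021) analyzes least squares with noisy regressors for synthetic controls, Bennett et al. (2022) treat strongly identified functionals of weakly identified nuisances, and arXiv:2612.42617 studies minimax prediction under covariate error. We know of no earlier minimax rate for a treatment coefficient that is uniform over nearly singular latent designs. Without a bound on the coefficients, errors-in-variables confidence sets can have infinite expected length (Gleser and Hwang, 1987). We keep the norm bound of Kim and Song, under which the question becomes one of rates.

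The closest work is Kim and Song (2026), from which we take the measurement model, the score and its centering identity. Our upper bounds differ from theirs in allowing $\kappa=0$ and growing $K$, and they give no lower bounds. With exact, well-conditioned controls, the rate $n^{-1/2}+s\log p/n$ is due to Cai and Guo (2017), and one sparse equation suffices (Javanmard and Montanari, 2014; Bradic et al., 2019). Our simpler lower bounds adapt the sparse-mixture argument of Ingster et al. (2010) and Cai and Guo. The chain argument is motivated by information percolation (Polyanskiy and Wu, 2020) and by lower bounds for unknown design covariances (Kong and Valiant, 2018), and it uses the second-moment calculus of spiked models (Perry et al., 2018). Widening an interval to allow for undetectable weak factors is the approach of Armstrong et al. (2022) in panel data.

The results concern rates, and we report no numerical evidence. Section 2 sets out the model and Section 3 the procedure. Section 4 gives the inference results, Section 5 the minimax rates, and Section 6 lists the cases that remain open. All proofs are in the appendices.

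## 2 Model and Measurement System

**Notation.** We write $\mathbb P_n$ for the sample average, $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the Orlicz norms. The quantities $p$, $K\ge2$, $s_f$, $s_g$ and $\kappa\in[0,1]$ may depend on $n$, and $p\to\infty$. Constants $c,C>0$ do not depend on these quantities or on the distribution $P$, and they may change between occurrences. All probability statements are uniform over the class under discussion. Let
$$
r(s):=\frac{s\log(ep/s)}{n},\qquad r_f:=r(s_f),\qquad r_g:=r(s_g).
$$
Throughout, $4\le s_f,s_g\le p$ and $r_f,r_g\le1$.

### 2.1 Partially linear model and repeated measurements

For i.i.d. units $i=1,\dots,n$ we observe $(Y_i,D_i,W_{i1},\dots,W_{iK})$, where
$$
Y_i=\theta_0D_i+f_0(X_i)+U_i,\qquad D_i=g_0(X_i)+V_i,\qquad W_{ik}=X_i+\nu_{ik}\in\mathbb R^p .
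$$

**Assumption 2.1 (Kim and Song, 2026).** $E[U_i\mid D_i,X_i]=0$, $E[V_i\mid X_i]=0$, $E[\nu_{ik}\mid X_i,U_i,V_i]=0$, and $E[\nu_{ik}\nu_{ih}']=0$ for $k\ne h$.

Define
$$
Z_i:=\frac1K\sum_kW_{ik},\qquad \xi_i:=Z_i-X_i,\qquad \Omega_i:=\frac1{K(K-1)}\sum_k(W_{ik}-Z_i)(W_{ik}-Z_i)' ,
$$
and let $\Sigma:=E[X_iX_i']$ and $J_0:=E[V_i^2]$. An intercept can be included as an exactly measured control. Under Assumption 2.1, $E\Omega_i=E[\xi_i\xi_i']$, so $\widehat\Sigma:=\mathbb P_n(Z_iZ_i'-\Omega_i)$ is unbiased for $\Sigma$. For the same reason, the score of Kim and Song,
$$
\psi_i(\theta,\beta,\gamma):=(Y_i-\theta D_i-Z_i'\beta)(D_i-Z_i'\gamma)-\beta'\Omega_i\gamma ,
$$
satisfies
$$
E\,\psi_i(\theta_0,\beta,\gamma)=E\big[\{f_0(X_i)-X_i'\beta\}\{g_0(X_i)-X_i'\gamma\}\big]. \tag{2}
$$

### 2.2 Data-generating processes

For $a\in\mathbb R^p$ let $\|a\|_\Sigma^2:=a'\Sigma a$ and $\|a\|_K^2:=a'\Sigma a+\|a\|_2^2/K$.

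**Definition 2.2.** Fix $C_0\ge10$. The class $\mathcal P(s_f,s_g,\kappa)$ consists of the distributions that satisfy Assumption 2.1 and the following conditions.

1. *Approximate sparsity.* $|\theta_0|\le C_0$, and there are $\beta_0,\gamma_0$ with $\|\beta_0\|_0\le s_f$, $\|\gamma_0\|_0\le s_g$ and $\|\beta_0\|_2,\|\gamma_0\|_2\le C_0$ such that $E\{f_0(X_i)-X_i'\beta_0\}^2\le C_0r_f$ and $E\{g_0(X_i)-X_i'\gamma_0\}^2\le C_0r_g$.
2. *Tails.* $\|Y_i\|_{\psi_2},\|D_i\|_{\psi_2}\le C_0$, and for all $a$ and $k$,
$$\|a'X_i\|_{\psi_2}\le C_0\|a\|_K,\qquad \|a'\nu_{ik}\|_{\psi_2}\le C_0\|a\|_2,\qquad \|a'\xi_i\|_{\psi_2}\le C_0\|a\|_2/\sqrt K .$$
3. *Nondegeneracy.* $J_0\ge1/C_0$ and $\sigma^2:=E\varphi_i^2\ge1/C_0$, where $\varphi_i:=J_0^{-1}(\psi_{i0}-E\psi_{i0})$ and $\psi_{i0}:=\psi_i(\theta_0,\beta_0,\gamma_0)$.
4. *Design.* $\kappa I\preceq\Sigma\preceq C_0I$.

For fixed $K$, the display in condition 2 is the sub-Gaussian condition of Kim and Song up to constants. For growing $K$ it holds, for example, with Gaussian controls and independent sub-Gaussian errors. The class with $\kappa=0$ allows any degree of collinearity.

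## 3 The Procedure

### 3.1 First stages

Partition the sample into a fixed number $L\ge2$ of folds of nearly equal size. Let $T_i:=(D_i,Z_i')'$ and $\Gamma_i:=T_iT_i'-\operatorname{diag}(0,\Omega_i)$. On the complement of each fold, compute two corrected best-subset regressions:

- $(\widetilde\theta,\widehat\beta)$ minimizes the average of $\frac12b'\Gamma_ib-Y_iT_i'b$ over $b=(\theta,\beta')'$ with $|\theta|\le C_0$, $\|\beta\|_2\le C_0$ and $\|\beta\|_0\le s_f$;
- $\widehat\gamma$ minimizes the average of $\frac12\gamma'(Z_iZ_i'-\Omega_i)\gamma-D_iZ_i'\gamma$ over $\|\gamma\|_2\le C_0$ and $\|\gamma\|_0\le s_g$.

Set $\widehat\pi:=\widehat\beta+\widetilde\theta\,\widehat\gamma$. The norm constraints take the place of the eigenvalue floor in the first stage of Kim and Song. Section 4.2 gives a convex alternative for bounded $K$.

### 3.2 The estimator and a widened interval

Given the first stages, CORE-DML is unchanged. With the fits that exclude the fold of unit $i$, let
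$$
\widehat\psi_i(\theta):=\psi_i(\theta,\widehat\pi-\theta\widehat\gamma,\widehat\gamma),\qquad Q_i:=-\partial_\theta\widehat\psi_i(\theta)=(D_i-Z_i'\widehat\gamma)^2-\widehat\gamma'\Omega_i\widehat\gamma .
$$
Then $\widehat\theta$ solves $\mathbb P_n\widehat\psi_i(\theta)=0$, $\widehat J:=\mathbb P_nQ_i$ and $\widehat\sigma^2:=\widehat J^{-2}\mathbb P_n\widehat\psi_i(\widehat\theta)^2$.

The squared prediction rate of the first stages will be
$$
\rho^2(s,\phi):=r(s)+\frac{r(s)}{K\phi+\sqrt{Kr(s)}}\ \asymp\ r(s)+\min\Big\{\frac{r(s)}{K\phi},\sqrt{\frac{r(s)}K}\Big\},
$$
evaluated at the sparse eigenvalue
$$
\phi_P:=\min\{a'\Sigma a:\ \|a\|_2=1,\ \|a\|_0\le2\max(s_f,s_g)\}\ \ge\ \kappa .
$$
Let $\widehat\phi$ be the positive part of the same minimum for $\widehat\Sigma$. For a common sparsity bound $s_f=s_g=s$, the widened interval is
$$
\widehat C:=\Big[\widehat\theta\pm\big\{z_{1-\alpha/2}\,\widehat\sigma/\sqrt n+C_*\rho^2(s,\widehat\phi)\big\}\Big]. \tag{3}
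$$

## 4 Asymptotic Theory

### 4.1 Uniform inference

**Theorem 4.1 (Expansion without an eigenvalue condition).** Let $\rho_f:=\rho(s_f,\phi_P)$ and $\rho_g:=\rho(s_g,\phi_P)$. Uniformly over $\mathcal P(s_f,s_g,0)$, with probability approaching one,
$$
|\widehat\theta-\theta_0-\mathbb P_n\varphi_i|\le C\rho_f\rho_g ,
$$
and $\widehat\sigma-\sigma=o_P(\sqrt n\rho_f\rho_g)$. In particular, if $\sqrt n\,\rho(s_f,\kappa)\rho(s_g,\kappa)\to0$, the coverage of $\widehat\theta\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$ tends to $1-\alpha$ uniformly over $\mathcal P(s_f,s_g,\kappa)$.

The nuisance coefficients need not be identified. An error in a direction of small latent variance hardly affects the mean (2), but it multiplies the measurement error and so changes the variance of the score. The proof (Appendix A) shows that the resulting fluctuation is always of smaller order than $\rho_f\rho_g$.

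**Theorem 4.2 (Adaptive interval).** Let $s_f=s_g=s$ and $r(s)\to0$, and let $C_*$ be a sufficiently large constant that depends only on $C_0$ and $L$. Then
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(s,s,0)}\Pr\nolimits_P(\theta_0\in\widehat C)\ge1-\alpha .
$$
With probability approaching one, the length of $\widehat C$ is at most $2z_{1-\alpha/2}\sigma/\sqrt n+C\rho^2(s,\phi_P)$.

No lower bound on the eigenvalues has to be specified. Where $\sqrt n\rho^2(s,\phi_P)\to0$, protection against collinearity is free to first order.

### 4.2 A convex implementation

Let $\lambda:=C_\lambda\sqrt{\log p/n}$ for a sufficiently large constant $C_\lambda$. Replace the outcome regression by the minimizer of $\|b\|_1$ subject to two constraints: $\|b\|_2\le2C_0$, and the training average of $T_iY_i-\Gamma_ib$ has sup norm at most $\lambda$. Treat the regression of $D_i$ on the controls in the same way, and use zero if a program is infeasible. Define
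$$
\widehat\kappa:=\max\{x\le1:\ \|S-\widehat\Sigma\|_{\max}\le\lambda\text{ for some }S\succeq xI\}.
$$
This is the largest eigenvalue floor at which the projection of Datta and Zou (2017) moves $\widehat\Sigma$ by at most $\lambda$.

**Proposition 4.3.** Let $K$ be bounded, and read $r(s)$ as $s\log p/n$. With the convex first stages, Theorem 4.1 holds on $\mathcal P(s_f,s_g,\kappa)$ with $\kappa$ in place of $\phi_P$. The interval (3) with $\widehat\phi:=\{\widehat\kappa-8(s+1)\lambda\}_+$ has the coverage stated in Theorem 4.2. If $s\log p=o(\kappa\sqrt n)$, its length is $2z_{1-\alpha/2}\sigma/\sqrt n+o_P(n^{-1/2})$ on $\mathcal P(s,s,\kappa)$.

## 5 Minimax Rates

For a class $\mathcal P$, let $\mathcal R(\mathcal P)$ be the infimum of the numbers $t$ for which some estimator $\check\theta$ satisfies $\sup_{P\in\mathcal P}\Pr_P(|\check\theta-\theta_0|>t)\le1/5$. Write $\mathcal R(s_f,s_g,\kappa)$ for $\mathcal R\{\mathcal P(s_f,s_g,\kappa)\}$. Theorem 4.1 gives
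$$
\mathcal R(s_f,s_g,\kappa)\lesssim n^{-1/2}+\rho(s_f,\kappa)\rho(s_g,\kappa).
$$

### 5.1 Sparse nuisance functions

**Theorem 5.1 (Lower bounds).** Fix $\epsilon>0$. The following hold for all large $n$.

(a) If $s\le p^{1/2-\epsilon}$, then for every $K$ and $\kappa$,
$$\mathcal R(s,s,\kappa)\asymp n^{-1/2}+\rho^2(s,\kappa).$$

(b) If $s_f,s_g\le p^{1/2-\epsilon}$ and $K$ is bounded, then
$$\mathcal R(s_f,s_g,0)\asymp(s_fs_g)^{1/4}\sqrt{\log p/n}.$$

(c) For every $s\le p$ and every $K$, with $\Lambda:=\log(ep)/\log(ep/s)$,
$$\mathcal R(s,s,0)\gtrsim\frac{\sqrt{r(s)}}{K\Lambda^{5/2}} .$$
In particular, if $s\le p^{1-\epsilon}$ and $K$ is bounded, then $\mathcal R(s,s,0)\asymp\sqrt{s\log p/n}$.

**Corollary 5.2 (The root-$n$ boundary).** For $s\le p^{1/2-\epsilon}$, root-$n$ estimation over $\mathcal P(s,s,\kappa)$ is possible if and only if
$$
s\log p=O\big(\min\{\sqrt n,\ K(1+\kappa\sqrt n)\}\big).
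$$
When $O$ is replaced by $o$, the unwidened CORE-DML interval is uniformly valid.

With fixed $K$, the usual sparsity budget $\sqrt n$ thus shrinks to $\kappa\sqrt n$. With $\kappa=0$, it becomes $\min\{\sqrt n,K\}$. In that case, and for $K\le s\log p\le\sqrt n$, the rate depends on the data only through the total number $nK$ of measurements, so remeasuring the units is as useful as sampling new ones.

Part (b) shows that the product rate of DML is optimal among all estimators, which is not the case with exact, well-conditioned controls (Bradic et al., 2019). In the extreme case, let $g_0$ be unrestricted, $p\ge n^3$, $s_f\log p\le n$ and $K$ bounded. The minimax rate is then $(s_f\log p/n)^{1/4}$. The lower bound is (b) with $s_g=\lfloor n/\log p\rfloor$, and $\widetilde\theta$ attains it by Lemma A.2, whose outcome bound does not use the sparsity of $g_0$.

Part (c) does not follow from (1). Once $s$ is much larger than $\sqrt p$, a quadratic statistic detects a single hidden contrast even though it cannot locate it. The proof connects the outcome to the treatment through a chain of hidden contrasts. The links near the two ends may be detectable, but what can be learned about the contrasts decays along the chain, and the middle link, which determines $\theta_0$, remains hidden.

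One might hope to verify that the controls are exactly collinear and then proceed as in a low-rank model. The next result rules this out.

**Proposition 5.3 (Exactly collinear designs).** Let $s\le p^{1/2-\epsilon}$ and let $K$ be bounded. There is $P^\circ\in\mathcal P(s,s,0)$, with $f_0=g_0=0$ and all eigenvalues of $\Sigma$ equal to zero or one, with the following property. Every interval with uniform asymptotic coverage at least $1-\alpha$ over $\mathcal P(s,s,0)$ has length at least $c\sqrt{r(s)}$ with $P^\circ$-probability at least $1-2\alpha-o(1)$.

### 5.2 Dense coefficients

Let $\mathcal P^{\rm lin}$ be the subclass of $\mathcal P(p,p,0)$ in which the nuisance functions are linear and the errors are nondifferential. That is, with $W_i$ collecting the measurements,
$$
E[Y_i\mid D_i,X_i,W_i]=\theta_0D_i+X_i'\beta_0,\qquad E[D_i\mid X_i,W_i]=X_i'\gamma_0,
$$
and the two conditional variances are at most $C_0$. We add a ridge term to corrected least squares (Fuller, 1987):
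$$
\widehat\gamma_\tau:=(\widehat\Sigma+\tau I)^{-1}\mathbb P_nZ_iD_i,\qquad
\widehat\theta_\tau:=\frac{\mathbb P_nY_i(D_i-Z_i'\widehat\gamma_\tau)}{\mathbb P_nD_i(D_i-Z_i'\widehat\gamma_\tau)},\qquad \tau:=\frac{C_\tau}K\sqrt{\frac pn}.
$$

**Theorem 5.4.** Let $C_\tau$ be a sufficiently large constant, and let $p\le c_*n$ for a sufficiently small constant $c_*$. Uniformly over $\mathcal P^{\rm lin}$,
$$
\widehat\theta_\tau-\theta_0=O_P\big\{n^{-1/2}(1+\sqrt p/K)\big\}.
$$
This rate is minimax up to a factor $\log^{5/2}p$. Moreover, $\mathcal R(\mathcal P^{\rm lin})=O(n^{-1/2})$ if and only if $\sqrt p=O(K)$.

## 6 Conclusion

Repeated measurements identify a treatment coefficient under any degree of collinearity among the controls, but a fixed number of them does not deliver root-$n$ accuracy uniformly. The number required is of order $s\log p$ for very sparse nuisance functions and $\sqrt p$ for dense ones. In the sparse case, the data reveal the relevant degree of collinearity well enough to widen the confidence interval by the right order.

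Three gaps remain. The bound in Theorem 5.1(c) differs from the upper bound by a factor of at most $\log^{5/2}p$ when $K$ is bounded and $s=p^{1-o(1)}$. We have not determined the joint dependence on $\kappa$ and $K$ when the sparsity levels are unequal or exceed $\sqrt p$. Finally, for growing $K$ our sparse first stages require a combinatorial search, and we do not know whether their rate can be attained in polynomial time.

## Appendix A. Proofs of the Inference Results

For $d=(d_0,d_1')'\in\mathbb R^{1+p}$ write $\|d\|_\Sigma^2:=d_0^2+\|d_1\|_\Sigma^2$ and $\|d\|_K^2:=d_0^2+\|d_1\|_K^2$. With $\Gamma:=E\Gamma_i$,
$$
d'\Gamma d=J_0d_0^2+E\{d_0g_0(X_i)+X_i'd_1\}^2\asymp\|d\|_\Sigma^2, \tag{4}
$$
because $J_0\ge1/C_0$ and $Eg_0(X_i)^2\le C$.

A product of sub-Gaussian variables satisfies $\|G_1G_2\|_{\psi_1}\le\|G_1\|_{\psi_2}\|G_2\|_{\psi_2}$. Since $W_{ik}-Z_i=\nu_{ik}-\xi_i$, condition 2 gives
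$$
\|d'T_i\|_{\psi_2}\le C\|d\|_K,\qquad \|a'\Omega_i\tilde a\|_{\psi_1}\le\frac CK\|a\|_2\|\tilde a\|_2,\qquad \|d'\Gamma_i\tilde d\|_{\psi_1}\le C\|d\|_K\|\tilde d\|_K . \tag{5}
$$

### A.1 Concentration and first stages

**Lemma A.1.** Let $\mathbb P$ be the full-sample average or a training average, and let $r=r(s)\le1$. Let $G_i$ be i.i.d. symmetric matrices and $v_i$ i.i.d. vectors with $\|d'G_id\|_{\psi_1}\le\|d\|_K^2$ and $\|d'v_i\|_{\psi_1}\le\|d\|_K$ for all $d$. With probability at least $1-C/p$,
$$
|d'(\mathbb PG_i-EG_i)\tilde d|\le C\sqrt r\,\|d\|_K\|\tilde d\|_K,\qquad |d'(\mathbb Pv_i-Ev_i)|\le C\sqrt r\,\|d\|_K
$$
whenever $d_1$ and $\tilde d_1$ are supported in a common set of at most $2s$ coordinates.

*Proof.* It suffices to consider $\binom ps^2\le e^{2nr}$ supports. Each defines a space of dimension at most $2s+1$ on which $\|\cdot\|_K$ is a Euclidean norm. Its unit sphere has a $1/4$-net with at most $9^{2s+1}$ points, and the norm of a symmetric bilinear form or a linear form is at most twice its largest absolute value on the net (Vershynin, 2018, Sec. 4.4). By Bernstein's inequality (ibid., Sec. 2.8), the deviation at one point exceeds $C\sqrt r$ with probability at most $2e^{-cCnr}$ for $C\ge1$. A union bound and $nr\ge\log(ep)$ complete the proof. ∎

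**Lemma A.2.** Let $d=(\widetilde\theta-\theta_0,(\widehat\beta-\beta_0)')'$ and $s=s_f$, or $d=(0,(\widehat\gamma-\gamma_0)')'$ and $s=s_g$. Put $r=r(s)$ and $\rho=\rho(s,\phi_P)$. With probability at least $1-C/p$,
$$
\|d\|_\Sigma\le C\rho,\qquad \|d\|_K\le C\rho^2/\sqrt r .
$$

*Proof.* Let $(R_i,b_0)$ be $(Y_i,(\theta_0,\beta_0')')$ or $(D_i,(0,\gamma_0')')$. Because $b_0$ is feasible,
$$\tfrac12d'(\mathbb P\Gamma_i)d\le d'\mathbb P(T_iR_i-\Gamma_ib_0).$$
The population version of the right side is the mean of the product of $d_0D_i+X_i'd_1$ with the approximation error, so it is at most $C\sqrt r\|d\|_\Sigma$. The constraints give $\|d\|_K\le C$. Hence (4), (5) and Lemma A.1 yield
$$
\|d\|_\Sigma^2\le C\sqrt r\,(\|d\|_K+\|d\|_K^2)\le C\sqrt r\,\|d\|_\Sigma+C\sqrt{r/K}\,\|d_1\|_2 .
$$
Inserting $\|d_1\|_2\le2C_0$ gives $\|d\|_\Sigma^2\le C(r+\sqrt{r/K})$. Inserting $\|d_1\|_2\le\|d\|_\Sigma/\sqrt{\phi_P}$ gives $\|d\|_\Sigma^2\le C\{r+r/(K\phi_P)\}$. This proves the first bound.

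For the second, note that $\rho^2\le\rho^4/r$, so only $\|d_1\|_2^2/K$ needs attention. If $K\phi_P\le\sqrt{Kr}$, then $\rho^4/r\ge1/(4K)$, while $\|d_1\|_2^2/K\le C/K$. Otherwise $\rho^2/r\ge1/(2K\phi_P)$, while $\|d_1\|_2^2/K\le C\rho^2/(K\phi_P)$. In both cases $\|d_1\|_2^2/K\le C\rho^4/r$. ∎

### A.2 Proof of Theorem 4.1

Let $\eta:=\max\{\rho_f^2/\sqrt{r_f},\ \rho_g^2/\sqrt{r_g}\}$. Each of $n^{-1/2}$, $\rho_f^2$ and $\rho_g^2$ is at most $\eta$, and $\eta\le2$. As a function of $r$, $\rho^2$ increases and $\rho^2/r$ decreases. Therefore $\eta\le\rho_f\rho_g/\sqrt{\min(r_f,r_g)}$, and
$$
\eta/\sqrt n\le\rho_f\rho_g/\sqrt{\log(ep)}=o(\rho_f\rho_g). \tag{6}
$$

Fix a fold, condition on its training sample, and work on the event of Lemma A.2. Put $\delta_\gamma:=\widehat\gamma-\gamma_0$ and
$$\delta_\beta:=\widehat\pi-\theta_0\widehat\gamma-\beta_0=(\widehat\beta-\beta_0)+(\widetilde\theta-\theta_0)\widehat\gamma .$$
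Then $\|\delta_\beta\|_\Sigma\le C\rho_f$, $\|\delta_\gamma\|_\Sigma\le C\rho_g$ and $\|\delta_\beta\|_K+\|\delta_\gamma\|_K\le C\eta$.

*Numerator.* By (2) and the Cauchy–Schwarz inequality, the conditional mean of $\widehat\psi_i(\theta_0)$ is at most $C\rho_f\rho_g$ in absolute value, and so is $E\psi_{i0}$. By (5), the difference
$$
\widehat\psi_i(\theta_0)-\psi_{i0}=-(Z_i'\delta_\beta)(D_i-Z_i'\widehat\gamma)-\delta_\beta'\Omega_i\widehat\gamma-(Y_i-\theta_0D_i-Z_i'\beta_0)Z_i'\delta_\gamma-\beta_0'\Omega_i\delta_\gamma
$$
has conditional root mean square at most $C\eta$. Chebyshev's inequality, applied in each fold, gives
$$
\mathbb P_n\widehat\psi_i(\theta_0)=J_0\mathbb P_n\varphi_i+B_n+O_P(\eta/\sqrt n),\qquad |B_n|\le C\rho_f\rho_g .
$$

*Denominator.* The conditional mean of $Q_i$ is $J_0+E\{g_0(X_i)-X_i'\widehat\gamma\}^2\in[J_0,J_0+C\rho_g^2]$, and its conditional variance is bounded. Hence $\widehat J=J_0+O_P(\eta)$, and $\widehat J\ge J_0/2$ with probability approaching one. Since $\widehat\theta-\theta_0=\mathbb P_n\widehat\psi_i(\theta_0)/\widehat J$,
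$$
\widehat\theta-\theta_0-\mathbb P_n\varphi_i=B_n/\widehat J+O_P(\eta/\sqrt n),
$$
and (6) gives the expansion.

*Variance.* We have
$$\widehat\psi_i(\widehat\theta)-J_0\varphi_i=\{\widehat\psi_i(\theta_0)-\psi_{i0}\}+E\psi_{i0}-(\widehat\theta-\theta_0)Q_i,$$
and each term has empirical root mean square $O_P(\eta)$. Also $\mathbb P_n\varphi_i^2=\sigma^2+O_P(n^{-1/2})$. Thus $\widehat\sigma-\sigma=O_P(\eta)$, which is $o_P(\sqrt n\rho_f\rho_g)$ by (6).

The coverage statement follows from the Berry–Esseen theorem, because $\|\varphi_i\|_{\psi_1}\le C$ and $\sigma^2\ge1/C_0$. ∎

### A.3 Proof of Theorem 4.2

Write $r=r(s)$. By Lemma A.1, with probability approaching one, every $2s$-sparse unit vector $a$ satisfies
$$|a'(\widehat\Sigma-\Sigma)a|\le C\sqrt r\,(a'\Sigma a+1/K).$$
Because $r\to0$, it follows that $K\widehat\phi\le2K\phi_P+C\sqrt r$ and $K\phi_P\le2K\widehat\phi+C\sqrt r$. Hence $K\widehat\phi+\sqrt{Kr}\asymp K\phi_P+\sqrt{Kr}$, and so $\rho^2(s,\widehat\phi)\asymp\rho^2(s,\phi_P)$.

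By Theorem 4.1, if $C_*$ is large enough, then outside an event of vanishing probability $\widehat C$ contains $\theta_0$ whenever $|\mathbb P_n\varphi_i|\le z_{1-\alpha/2}\sigma/\sqrt n$. The same bounds give the length. ∎

### A.4 Proof of Proposition 4.3

By Bernstein's inequality and a union bound, with probability approaching one the targets $b_0$ are feasible and $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda$, provided that the approximation errors vanish. In general the population gradient $E(T_iR_i-\Gamma_ib_0)$ is not zero, so we compare the fit with the population Lasso instead.

Let $b^*$ minimize $\frac12b'\Gamma b-b'E[T_iR_i]+(\lambda/2)\|b\|_1$, with the first coordinate omitted in the treatment regression. For the convex programs we use the form of the moment constraint that allows for the norm bound: the training average of $T_iR_i-\Gamma_ib$ must lie within $\lambda$, in sup norm, of some vector of Euclidean norm at most $C_\lambda\sqrt{r(s)}$. Under exact sparsity that vector may be taken to be zero, which is the program displayed in Section 4.2, and no knowledge of $s$ is needed. With this form of the constraint the comparison can be made with $b_0$ itself, so $b^*$ plays no further role. Indeed, the population gradient has Euclidean norm at most $C\sqrt r$ by condition 1 and $\Gamma\preceq CI$, so $b_0$ is feasible with probability approaching one.

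Minimality of the $\ell_1$ norm then gives $\|d\|_1\le2\sqrt{s+1}\,\|d\|_2$, and feasibility gives
$$d'(\mathbb P\Gamma_i)d\le2\lambda\|d\|_1+C\sqrt r\|d\|_2\le C\sqrt r\|d\|_2 .$$
Split $d$ into blocks $d^{(l)}$ of $s$ entries in decreasing order of magnitude. Then $\sum_l\|d^{(l)}\|_2\le\|d\|_2+\|d\|_1/\sqrt s\le4\|d\|_2$. Lemma A.1, applied to pairs of blocks, gives $|d'(\mathbb P\Gamma_i-\Gamma)d|\le C\sqrt r\|d\|_2^2$. Since $\|d\|_2\le4C_0$,
$$\|d\|_\Sigma^2\le C\sqrt r\,\|d\|_2 .$$

Let $\phi^c\ge\kappa$ be the minimum of $\|d\|_\Sigma^2$ over $\|d\|_2=1$ and $\|d\|_1\le2\sqrt{\max(s_f,s_g)+1}$. The last display gives $\|d\|_2\le C\min\{1,\sqrt r/\phi^c\}$ and $\|d\|_\Sigma^2\le C\min\{\sqrt r,r/\phi^c\}$. For bounded $K$ these are the conclusions of Lemma A.2 with $\phi^c$ in place of $\phi_P$, so the proof of Theorem 4.1 applies.

Finally, let $s_f=s_g=s$. On the event $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda$ we have $\widehat\kappa\ge\kappa$ and $\|d\|_\Sigma^2\ge\widehat\kappa\|d\|_2^2-2\lambda\|d\|_1^2$. Therefore
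$$\kappa-8(s+1)\lambda\le\widehat\phi\le\phi^c .$$
The upper bound gives coverage as in Section A.3. If $s\log p=o(\kappa\sqrt n)$, the lower bound gives $\widehat\phi\ge\kappa/2$ for large $n$, so $\rho^2(s,\widehat\phi)=o_P(n^{-1/2})$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 5.4

Write $r=p/n$, $\widehat\Sigma_\tau:=\widehat\Sigma+\tau I$ and $\widehat\gamma=\widehat\gamma_\tau$. We use Lemma A.1 with $s=p$ and work on its events. For large $C_\tau$ and small $c_*$,
$$
a'\widehat\Sigma_\tau a\ge\|a\|_\Sigma^2+\tau\|a\|_2^2-C\sqrt r\|a\|_K^2\ge\sqrt r\,\|a\|_K^2\quad\text{for all }a. \tag{7}
$$
The denominator of $\widehat\theta_\tau$ equals $w'(\mathbb P_n\Gamma_i)w+\tau\|\widehat\gamma\|_2^2$ with $w=(1,-\widehat\gamma')'$. By (4) and the same calculation, it is at least $c\|w\|_\Sigma^2\ge c$.

For $b\in\{\beta_0,\gamma_0\}$ put
$$
h_b:=\mathbb P_nZ_iX_i'b-\widehat\Sigma_\tau b=-\mathbb P_n(Z_i\xi_i'-\Omega_i)b-\tau b .
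$$
The variable $a'(Z_i\xi_i'-\Omega_i)b$ has mean zero and $\psi_1$-norm at most $C\|a\|_K/\sqrt K$. Lemma A.1 therefore gives $|a'h_b|\le C\sqrt{r/K}\,\|a\|_K$ for all $a$, and (7) gives
$$
h_b'\widehat\Sigma_\tau^{-1}h_b\le C\sqrt r/K. \tag{8}
$$

Let $\beta^*:=\widehat\Sigma_\tau^{-1}\mathbb P_nZ_iX_i'\beta_0=\beta_0+\widehat\Sigma_\tau^{-1}h_{\beta_0}$, which depends only on the latent controls and the measurements. By (7) and (8), $\|\beta^*\|_K\le C$. Similarly, $\widehat\Sigma_\tau(\widehat\gamma-\gamma_0)=\mathbb P_nZ_iV_i+h_{\gamma_0}$ and $|a'\mathbb P_nZ_iV_i|\le C\sqrt r\|a\|_K$, so (7) gives $\|\widehat\gamma\|_K\le C$. Lemma A.1 with $G_i$ proportional to $T_iT_i'$ then shows that $\mathbb P_n(Z_i'\beta^*)^2$ and $\mathbb P_n(Z_i'\widehat\gamma)^2$ are bounded.

The identity $\mathbb P_n(X_i'\beta_0)(Z_i'\widehat\gamma)=\mathbb P_n(Z_i'\beta^*)D_i$ allows us to write the numerator of $\widehat\theta_\tau-\theta_0$ as
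$$
\mathbb P_nU_i(D_i-Z_i'\widehat\gamma)+\mathbb P_nV_i(X_i'\beta_0-Z_i'\beta^*)+\mathbb P_n(X_i'\beta_0-Z_i'\beta^*)X_i'\gamma_0 .
$$
The first term is centered given all $(D_i,X_i,W_i)$, and the second given all $(X_i,W_i)$. Both have conditional variance $O_P(1/n)$. The third equals
$$
-\mathbb P_n(\xi_i'\beta_0)(X_i'\gamma_0)-h_{\beta_0}'\gamma_0-h_{\beta_0}'\widehat\Sigma_\tau^{-1}h_{\gamma_0}.
$$
These three terms are $O_P(n^{-1/2})$, $O_P(n^{-1/2}+\tau)$ and, by (8), $O_P(\sqrt r/K)$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 A Gaussian submodel

We use Le Cam's argument. Suppose that two mixtures of distributions in the class have treatment coefficients that differ by $\Delta$, and that the laws of the data are within $1/2$ in total variation. Then no estimator can have both error probabilities at a radius below $\Delta/2$ smaller than $1/4$, so $\mathcal R\ge\Delta/2$. A $\chi^2$ divergence of at most one suffices.

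Let $q=\lfloor p/2\rfloor$, and let $H\in\mathbb R^q$ be centered Gaussian with $\operatorname{Var}(H)\preceq I$. With $G\sim N(0,I_q)$ independent of everything else, set
$$
X_{2t-1}=(G_t+H_t)/\sqrt2,\qquad X_{2t}=(G_t-H_t)/\sqrt2 ,
$$
and add an independent standard normal control if $p$ is odd. The errors $\nu_k$ are independent $N(0,I_p)$, and both equations are linear in $H$ with independent Gaussian disturbances. The eigenvalues of $\Sigma$ are one and those of $\operatorname{Var}(H)$. A coefficient vector on $H$ corresponds to one on $X$ with the same norm and twice as many nonzero entries.

In all constructions below, $|\theta_0|\le1$, the coefficient norms are at most 2, and the variances of $U,V,Y,D$ lie in $[1/2,2]$. Since $\sigma^2\ge\operatorname{Var}(U)/\operatorname{Var}(V)$, the bounds in Definition 2.2 hold, as do the conditions defining $\mathcal P^{\rm lin}$. The data reduce to $n$ copies of $(Y,D,\widetilde H)$, where $\widetilde H=H+N(0,I_q/K)$, because the remaining observations are independent of these and have a fixed law.

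The prior $\Pi(m,M)$ on unit vectors in $\mathbb R^{mM}$ divides the coordinates into $m$ cells of size $M$. Independently in each cell, it gives one uniformly chosen coordinate the value $\pm m^{-1/2}$ with a random sign. The inner product $R$ of two independent draws is an average of $m$ independent variables that equal $1$ and $-1$ with probability $1/(2M)$ each and are otherwise zero.

**Lemma C.1.** Under $P_u$, we observe $n$ copies of a centered Gaussian vector $(S,B)$ with $\operatorname{Var}(S)=\Sigma_S\succ0$, $\operatorname{Var}(B)=I+wuu'$ and $\operatorname{Cov}(B,S)=uc'$, where $\Sigma_S$, $w$ and $c$ do not depend on $u$. Under $P_\emptyset$, $S$ has the same law and $B\sim N(0,I)$ is independent of it. Let $\mu^2:=c'\Sigma_S^{-1}c$ and $\zeta:=2\mu^2+w^2\le1/2$. Then
$$
\chi^2\Big(\int P_u\,d\Pi(u)\,\Big\|\,P_\emptyset\Big)\le\exp\Big(\frac mMe^{n\zeta/m}\Big)-1 .
$$

*Proof.* After whitening and rotating $S$, the covariance under $P_u$ is $I+\Delta_u$, where $\Delta_u=\mu(e_1u'+ue_1')+wuu'$ and $e_1$ is the first coordinate vector of the $S$ block. The squared Frobenius norm of $\Delta_u$ is $\zeta<1$. Gaussian integration shows that the $P_\emptyset$-mean of the product of the likelihood ratios at $u$ and $\tilde u$ is
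$$
\det(I-\Delta_u\Delta_{\tilde u})^{-n/2}=\{(1-\mu^2R)^2-w^2R^2\}^{-n/2}\le(1-\zeta|R|)^{-n/2}\le e^{n\zeta|R|},
$$
where $R=u'\tilde u$. Finally, $Ee^{n\zeta|R|}\le(1+e^{n\zeta/m}/M)^m$. ∎

In particular, the divergence tends to zero if
$$
m\le p^{1/2-\epsilon},\qquad mM\ge cp,\qquad n\zeta\le\epsilon\,m\log p. \tag{9}
$$

### C.2 Proof of Theorem 5.1(a), Corollary 5.2 and Proposition 5.3

The bound $\mathcal R\gtrsim n^{-1/2}$ follows by comparing $\theta_0=0$ with $\theta_0=n^{-1/2}/2$ when $f_0=g_0=0$ and $\operatorname{Var}(H)=I$.

Let $r=r(s)$, $m=\lfloor s/2\rfloor$, $M=\lfloor q/m\rfloor$, $v=\max\{\kappa,\sqrt{r/K},r\}$ and $H\sim N(0,vI)$. For a small constant $c_1$ put
$$\Delta=c_1\Big(r+\frac r{Kv}\Big),\qquad t^2=\Delta/v\le2c_1 .$$
Under the first hypothesis, $u\sim\Pi(m,M)$, $Y=tH'u+U$ and $D=tH'u+V$, with standard normal disturbances, so $\theta_0=0$. Under the second, $(Y,D)$ has the same law but is independent of $H$, so $f_0=g_0=0$ and $\theta_0=\Delta/(1+\Delta)$.

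Apply Lemma C.1 with $S=(Y,D)$ and $B=\widetilde H/\sqrt{v+1/K}$. Here $w=0$ and
$$\mu^2\le\frac{2v\Delta}{v+1/K}=2c_1r,$$
so (9) holds for small $c_1$, and $\mathcal R\gtrsim r+r/(Kv)$. If $v=\kappa$ or $v=\sqrt{r/K}$, the right side is at least $\rho^2(s,\kappa)$. If $v=r$, then $\rho^2(s,\kappa)\le r+\sqrt{r/K}\le2r$. This proves (a). Corollary 5.2 follows from (a) and Theorem 4.1, because $nr\asymp s\log p$.

For Proposition 5.3, take $H=aFu$ with $F\sim N(0,1)$ and $a^2=c_1\sqrt r$. Let $Y=H'u+U$ and $D=H'u+V$, so that $\theta_0=0$. Let $P^\circ$ have $H=0$ and the same law of $(Y,D)$, so that $\theta_0=a^2/(1+a^2)$. Lemma C.1 with $B=\sqrt K\widetilde H$ has $w=Ka^2$ and $\mu^2\le2Ka^4$, and (9) holds for small $c_1$. The total variation distance therefore tends to zero. Under $P^\circ$, a valid interval contains both coefficients with probability at least $1-2\alpha-o(1)$. ∎

### C.3 Proof of Theorem 5.1(b)

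Let $s_1\le s_2$ be the two sparsity levels, and put $a^2=c_1\sqrt{r(s_1)}$ and $b^2=c_1\sqrt{r(s_2)}$. For $j=1,2$, draw $u_j\sim\Pi(m_j,M_j)$ independently, with $m_j=\lfloor s_j/2\rfloor-1$ and $M_j=\lfloor(q-1)/(2m_j)\rfloor$. With independent standard normal $F_1,F_2$, let $H$ consist of a scalar, two blocks and zeros:
$$
H_0=a(F_1+F_2),\qquad H_1=aF_1u_1,\qquad H_2=bF_2u_2 .
$$
Note that $aF_2=H_0-H_1'u_1$ and $bF_2=H_2'u_2$.

*Case $s_f\le s_g$.* Under both hypotheses, $D=bF_2+V$ with $V\sim N(0,1)$. Under the first, $Y=aF_2+U$ with $U\sim N(0,1)$. Under the second,
$$
Y=\frac{ab}{2+b^2}D+\frac1{2+b^2}H_0+U ,
$$
with $\operatorname{Var}(U)$ chosen to preserve $\operatorname{Var}(Y)$. Both give $\operatorname{Cov}(Y,D)=ab$ and $\operatorname{Cov}(Y,H_0)=a^2$.

*Case $s_g<s_f$.* Under the first hypothesis, $D=aF_2+V$ and $Y=bF_2+U$, with standard normal disturbances. Under the second, $D=H_0/2+V$ with $\operatorname{Var}(V)=1+a^2/2$, and
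$$
Y=\frac{ab}{2+a^2}\Big(D-\frac{H_0}2\Big)+bF_2+U ,
$$
again with $\operatorname{Var}(Y)$ preserved. Both give $\operatorname{Var}(D)=1+a^2$, $\operatorname{Cov}(D,H_0)=a^2$ and $\operatorname{Cov}(Y,D)=\operatorname{Cov}(Y,H_0)=ab$.

In either case the sparsity bounds hold, $(Y,D,\widetilde H_0)$ has the same law under the two hypotheses, and the treatment coefficients differ by at least $ab/3$.

It remains to remove the two blocks. Under either hypothesis and for fixed $u_1$, apply Lemma C.1 to $B=\sqrt K\widetilde H_2$ and $S=(Y,D,\sqrt K\widetilde H_0,\sqrt K\widetilde H_1)$. We have $\Sigma_S\succeq cI$, $w=Kb^2$ and $\|\operatorname{Cov}(F_2,S)\|_2\le Cb$, so $\zeta\le Cb^4$. Next apply it to $B=\sqrt K\widetilde H_1$ and $S=(Y,D,\sqrt K\widetilde H_0)$. Now $w=Ka^2$ and $\|\operatorname{Cov}(F_1,S)\|_2\le Ca$, so $\zeta\le Ca^4$.

For small $c_1$, (9) holds in both steps. Each mixture is therefore within $o(1)$ in total variation of the same law, in which both blocks are independent noise. Hence $\mathcal R\gtrsim ab\asymp(r_fr_g)^{1/4}$, and Theorem 4.1 gives the matching upper bound. ∎

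### C.4 Proof of Theorem 5.1(c)

The following inequality controls how information passes from one hidden vector to the next. The *overlap* of a random vector given some data is the inner product of two conditionally independent draws from its posterior. Expectations of overlaps also average over the data.

**Lemma C.2.** Let $x$ be a random vector, $\mathcal G$ some data, and $y$ a random vector independent of $(x,\mathcal G)$. Let $O=\sqrt\omega\,xy'+\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Let $R_x$ be the overlap of $x$ given $\mathcal G$, and $R_y$ the overlap of $y$ given $(\mathcal G,O)$. Let $R_y^0$ be the inner product of two prior draws of $y$, independent of $R_x$. For every $f\ge0$,
$$
\{Ef(R_y)\}^2\le E\big[f(R_y^0)^2\exp(\omega R_xR_y^0)\big].
$$

*Proof.* Let $E_0$ denote expectation when $O$ is pure noise, independent of $\mathcal G$. Put
$$\ell(x,y)=\exp\big(\sqrt\omega\,x'Oy-\omega\|x\|_2^2\|y\|_2^2/2\big).$$
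Let $\Pi_{\mathcal G}$ be the product of the law of $x$ given $\mathcal G$ and the prior of $y$, and let $\bar\ell=\int\ell\,d\Pi_{\mathcal G}$. The posterior given $(\mathcal G,O)$ has density $\ell/\bar\ell$ with respect to $\Pi_{\mathcal G}$. Write $\langle\cdot\rangle$ for the average over two draws from it. By Jensen's inequality,
$$
\{Ef(R_y)\}^2=\{E_0[\bar\ell\,\langle f\rangle]\}^2\le E_0[\bar\ell^{\,2}\langle f^2\rangle]=E_0\iint f(y'\tilde y)^2\,\ell(x,y)\,\ell(\tilde x,\tilde y)\,d\Pi_{\mathcal G}\,d\Pi_{\mathcal G}.
$$
Integrating over $O$ turns the product of the likelihood ratios into $\exp\{\omega(x'\tilde x)(y'\tilde y)\}$. ∎

For $s<p^{1/3}$, part (c) follows from part (a), so let $s\ge p^{1/3}$. Define
$$
N=\lceil8\Lambda\rceil,\qquad m=\Big\lfloor\frac s{4N}\Big\rfloor,\qquad M=\Big\lfloor\frac ps\Big\rfloor,\qquad h=\log(eM),
$$
$$
\vartheta=10^{-3}mh,\qquad \omega=\sqrt{\frac{\vartheta}{2n}},\qquad a^2=\frac{\omega}{2K}.
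$$
For large $p$ we have $m\ge s/(8N)$ and $\frac12\log(ep/s)\le h\le\log(ep/s)$. Hence $\vartheta\le10^{-3}\min(n,p)$, $\omega\le1/5$ and $\omega\asymp\sqrt{r(s)/N}$.

*Step 1 (the two hypotheses).* Draw $u_1,\dots,u_{2N}$ independently from $\Pi(m,M)$. Let $H$ consist of the following $2N$ blocks and zeros, and let $Y$ and $D$ load on the two ends of the chain:
$$
H_j=a(F_j-F_{j-1})u_j,\qquad Y=\frac a{\sqrt{2N}}F_0+U^*,\qquad D=\frac a{\sqrt{2N}}F_{2N}+V^* .
$$
Under the first hypothesis, $F_0,\dots,F_{2N},U^*,V^*$ are independent standard normal. The second hypothesis is the same except that $F_N=0$.

Given the $u_j$, all variables are jointly Gaussian, so the partially linear model holds with the population regression coefficients. Under the first hypothesis, the average $\bar F$ of the factors is independent of $H$. Both $F_0-\bar F$ and $F_{2N}-\bar F$ are combinations of the differences $F_j-F_{j-1}$ with weights in $[-1,1]$. The residuals of $Y$ and $D$ given $H$ are thus $a\bar F/\sqrt{2N}+U^*$ and $a\bar F/\sqrt{2N}+V^*$, and
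$$
\theta_0=\frac\Delta{1+\Delta},\qquad \Delta=\frac{a^2}{2N(2N+1)}\asymp\frac{\sqrt{r(s)}}{K\Lambda^{5/2}} .
$$
Under the second hypothesis, $F_0$ and $F_{2N}$ are themselves such combinations, and $\theta_0=0$.

In both cases the coefficient vectors of $Y$ and $D$ on $H$ have norm at most one and are supported on the $2Nm\le s/2$ coordinates used by the $u_j$. So $\beta_0$ and $\gamma_0$ are $s$-sparse with norms at most 2. Also $\operatorname{Var}(H)\preceq4a^2I\preceq I$.

*Step 2 (a more informative experiment).* Let $F_j$ now denote the vector of the $n$ factor values. Suppose that we observe
$$
A_j=\sqrt\omega\,F_{j-1}u_j'+\Xi_j,\qquad B_j=\sqrt\omega\,F_ju_j'+\widetilde\Xi_j ,
$$
with independent standard Gaussian noise matrices. The data for block $j$ can be recovered as $(B_j-A_j)/\sqrt{2K}$. The vector of outcomes has the form $B_0$, with the known scalar $u_0=a/\sqrt{2N\omega}\le1$.

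For $0\le j\le N$, let $R_j$ be the overlap of $u_j$ given
$$\mathcal G_j=(B_0,A_1,B_1,\dots,B_{j-1},A_j),$$
where $\mathcal G_0$ is empty. These data do not involve $F_N$. Put
$$
\Psi_j:=\log E\exp(\vartheta R_j^2)\in[0,\vartheta].
$$

*Step 3 (from $u_j$ to $F_j$).* Fix $j<N$. Let $Q$ be the overlap of $F_j$ given $(\mathcal G_j,B_j)$, and let $g(z)=\log Ee^{\omega zQ}$. Two independent standard Gaussian vectors in $\mathbb R^n$ satisfy
$$
Ee^{tF'\tilde F}=(1-t^2)^{-n/2}\le e^{nt^2}\quad\text{for }t^2\le1/2. \tag{10}
$$
For $|z|\le1$, Lemma C.2 and (10) give
$$
e^{2g(z)}\le E\exp\{n\omega^2(2z+R_j)^2\}\le\exp(4\vartheta z^2+\Psi_j).
$$
Let $z_0=\sqrt{\Psi_j/\vartheta}\le1$. For $z_0\le|z|\le1$, this shows that $g(z)\le\frac52\vartheta z^2$. For $|z|<z_0$, convexity of $g$ and $g(0)=0$ then give $g(z)\le\frac52\vartheta z_0|z|$. Thus
$$
g(z)\le\tfrac52\vartheta z^2+\tfrac52\sqrt{\vartheta\Psi_j}\,|z|\quad\text{for }|z|\le1 .
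$$

*Step 4 (from $F_j$ to $u_{j+1}$).* Let $R$ be the inner product of two prior draws from $\Pi(m,M)$. Lemma C.2, applied to $A_{j+1}$, gives $e^{2\Psi_{j+1}}\le E\exp\{2\vartheta R^2+g(R)\}$. By Step 3 and the Cauchy–Schwarz inequality,
$$
4\Psi_{j+1}\le\log Ee^{9\vartheta R^2}+\log E\exp\big(5\sqrt{\vartheta\Psi_j}\,|R|\big). \tag{11}
$$
For $|t|\le mh/2$, the inequality $\cosh x-1\le x^2e^{|x|}/2$ yields
$$
Ee^{tR}\le\exp\Big[\frac mM\{\cosh(t/m)-1\}\Big]\le\exp\Big(\frac{t^2}{m\sqrt M}\Big). \tag{12}
$$
Take $t=xmh/4$ in Chernoff's bound and use $h\le2\sqrt M$. This gives $\Pr(|R|\ge x)\le2e^{-x^2mh/8}$ for $0\le x\le1$, and hence
$$Ee^{9\vartheta R^2}\le1+\frac{18\vartheta}{mh/8-9\vartheta}\le1.16 .$$
Since $5\sqrt{\vartheta\Psi_j}\le5\vartheta\le mh/2$, (12) bounds the last term of (11) by $\log2+25\vartheta\Psi_j/(m\sqrt M)$. Because $h/\sqrt M\le2.5e^{-h/4}$, we obtain
$$
\Psi_{j+1}\le\tfrac14+\tfrac1{10}e^{-h/4}\,\Psi_j .
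$$
Now $Nh/4\ge\log(ep)$ and $\Psi_0\le10^{-3}p$. Therefore $\Psi_N\le5/18+10^{-3}\le1/3$.

*Step 5 (the middle link).* The same argument, started from $D$, gives the same bound for the overlap $R'$ of $u_{N+1}$ given $(D,B_{2N},A_{2N},\dots,A_{N+2},B_{N+1})$. These data are independent of $\mathcal G_N$, and both sets have the same law under the two hypotheses.

Only the pair $(B_N,A_{N+1})$ remains. It is pure noise under the second hypothesis and $\sqrt\omega\,F_N(u_N',u_{N+1}')$ plus noise under the first. Conditioning on the other data, integrating the squared likelihood ratio as in Lemma C.2, and using (10), we find
$$
1+\chi^2=E\exp\{\omega(R_N+R')F_N'\tilde F_N\}\le E\exp\{\vartheta(R_N^2+R'^2)\}\le e^{2/3}<2 .
$$
Le Cam's argument gives $\mathcal R\gtrsim\Delta$. If $s\le p^{1-\epsilon}$, then $\Lambda\le1/\epsilon$, and for bounded $K$ Theorem 4.1 supplies the matching upper bound. ∎

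### C.5 Proof of the lower bounds in Theorem 5.4

All the distributions above belong to $\mathcal P^{\rm lin}$ when $s=p$. The two-point bound and Section C.4 give
$$\mathcal R(\mathcal P^{\rm lin})\gtrsim n^{-1/2}+\frac{\sqrt{p/n}}{K\log^{5/2}p}.$$

For the exact threshold, repeat the first construction of Section C.2 with $\kappa=0$, $m=\lfloor\sqrt p/4\rfloor$ and $r$ replaced by $m/n$. For large $p$ and small $c_1$, we have $m/M\le1/7$ and $n\zeta\le m$. Lemma C.1 then bounds the divergence by $e^{e/7}-1<1$. Hence
$$\mathcal R(\mathcal P^{\rm lin})\gtrsim\sqrt{\frac m{nK}}\asymp\frac1{\sqrt n}\Big(\frac{\sqrt p}K\Big)^{1/2},$$
so root-$n$ estimation requires $\sqrt p=O(K)$. Appendix B shows that this condition suffices. ∎
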